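\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\adv}{\mathfrak{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of the Stability Lower Bound\\ for Private Byzantine-Robust Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boudou, Le Bars, Gupta and Bellet recently showed that, under weak local
differential privacy, privacy noise makes Byzantine-robust gradient descent less
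stable. Their lower bound rests on a long random-matrix analysis of the SMEA
aggregation rule. We give an elementary proof. If the Byzantine participants
start from the mean of a suitable honest subset and move orthogonally to the
honest point cloud, the output of SMEA can be written down exactly. No
concentration inequality is then needed. The proof gives absolute constants,
removes the conditions on the number of participants and of iterations, and
yields the tight rate for every Byzantine fraction below one half, whenever the
dimension is at least twice the number of honest participants.
\end{abstract}

\section{Introduction}

A distributed learning system may have to protect its participants from a curious
server, and protect the server from faulty participants. Local differential
privacy (LDP) addresses the first concern by adding noise to every gradient.
Robust aggregation addresses the second by discarding vectors that look atypical.
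The two defenses interfere, because noisier honest vectors leave more room for a
Byzantine vector to look typical.

\medskip\noindent\textbf{Related work.}
Allouah et al.~\cite{allouah} quantified this interference for the optimization
error and introduced smallest maximum eigenvalue averaging (SMEA). Boudou et
al.\ studied its uniform stability, first without noise~\cite{boudou-first} and
then under LDP~\cite{boudou}. The main result of~\cite{boudou}, its Theorem~3.2,
is a lower bound that grows linearly with the noise level in the weak privacy
regime. The loss is linear. The Byzantine participants run a membership inference
attack (MIA), and then all send one vector whose sign depends on the outcome. The
hard step is to show that SMEA keeps this vector. It uses a block decomposition
of the contaminated covariance, estimates of the top singular values of Gaussian
matrices, Sylvester's criterion, Gaussian concentration and the Hanson--Wright
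inequality. We know of no other proof of that theorem.

We keep the linear loss, the common Byzantine vector and the MIA-dependent sign
from~\cite{boudou}. Sending an honest mean plus an offset that hides in the
honest variance is also an established idea~\cite{baruch}. The closest instance
we know is the attack of Choudhary et al.~\cite{hidra} on spectral filters with a
fixed acceptance threshold. SMEA has no such threshold, so the attacker's subset
must beat every other subset.

\medskip\noindent\textbf{Contributions.}
We choose the center and the direction of the offset so that this comparison
becomes a few lines of linear algebra (Lemma~\ref{lem:exact}). The only estimate
needed about the honest cloud is a crude lower bound on its spread, which follows
from the symmetry of fair coins. One construction then gives all the terms
of~\cite[Theorem~3.2]{boudou}, in both of its regimes and under weaker
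hypotheses. For $f<n/3$ it also improves the noise-free term from $f/(n-2f)$ to
$\sqrt{f/(n-2f)}$. The whole proof is in Appendices~\ref{app:lemmas}
and~\ref{app:lower}, and it uses no result from the papers cited. We include the
upper bound as well, to show that the rate is tight.

\section{Preliminaries}\label{sec:prelim}

\noindent\textbf{Problem setting.}
The model is that of~\cite{boudou}. A server communicates with $n$ participants,
of which $f<n/2$ are Byzantine. We write
\[
  N=n-f,\qquad K=n-2f,\qquad \cH=\{1,\dots,N\},
\]
where $\cH$ indexes the honest participants. Each of them holds $m$ samples from
a set $\cZ$, and these samples together form the dataset $\cS$. The loss
$\ell(\theta;z)$ is $C$-Lipschitz in $\theta$ on a closed convex set
$\Theta\subseteq\R^d$.

Byzantine participants can read all honest communications. An \emph{attack} is
thus a measurable rule that turns the communications up to and including the
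current round into $f$ vectors. It sees neither the dataset nor the noise
directly. Reading the current round is standard~\cite{baruch,hidra,xie}, and the
experiments of~\cite{boudou} use such an attack. The particular attack in the
proof of~\cite{boudou} reads only earlier rounds; we return to that restricted
class in Appendix~\ref{app:past}.

\medskip\noindent\textbf{Robust distributed optimization.}
We use $\|\cdot\|$ for the Euclidean and spectral norms. For vectors $x_i$ and a
nonempty index set $J$, put
\[
  \bar x_J=\frac1{|J|}\sum_{i\in J}x_i,\qquad
  M_J=\sum_{i\in J}(x_i-\bar x_J)(x_i-\bar x_J)^\top,\qquad
  \lambda(J)=\|M_J\|.
\]
For disjoint $I$ and $J$, the usual decomposition of variance reads
\begin{equation}\label{eq:split}
  M_{I\cup J}=M_I+M_J+\frac{|I|\,|J|}{|I|+|J|}\,
  (\bar x_I-\bar x_J)(\bar x_I-\bar x_J)^\top .
\end{equation}
All three terms are positive semidefinite. In particular, $\lambda$ is
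nondecreasing under inclusion.

\begin{definition}[\cite{allouah}]
A rule $F:(\R^d)^n\to\R^d$ is $(f,\kappa)$-robust if
$\|F(x)-\bar x_S\|^2\le\kappa\lambda(S)/N$ for every input $x$ and every set $S$
of $N$ indices. The rule $\mathrm{SMEA}$ returns $\bar x_{S^*}$, where $S^*$
minimizes $\lambda$ among sets of $N$ indices.
\end{definition}
We allow any measurable way of breaking ties in SMEA.

\medskip\noindent\textbf{The \texttt{Safe-D(S)GD} algorithm.}
Fix $\theta_0\in\Theta$ and a learning rate $\gamma>0$. In round $t=1,\dots,T$,
each honest participant computes the gradient at $\theta_{t-1}$ of its average
loss (\texttt{Safe-DGD}) or of the loss of a uniformly drawn local sample
(\texttt{Safe-DSGD}). It adds independent $\mathcal N(0,\sigma^2I_d)$ noise and
sends the result. The server aggregates the $n$ messages into $R_t$ using $F$,
and sets $\theta_t=\Pi_\Theta(\theta_{t-1}-\gamma R_t)$. The output is
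$\theta_T$.

\medskip\noindent\textbf{Differential privacy.}
The privacy parameters enter only through the calibration
$\sigma=2C\sqrt{2T\ln(1/\delta)}/(m\varepsilon)$ of~\cite{boudou}. Let $Z$ be a
standard Gaussian variable and $\psi(r)=\Prob(|Z|\le r)$. Define
\[
  \adv=\psi\Big(\frac{C\sqrt T}{m\sigma}\Big)
      =\psi\Big(\frac{\varepsilon}{2\sqrt{2\ln(1/\delta)}}\Big),
  \qquad
  \rho=\max\Big\{C,\ \sigma\sqrt{d/N}\Big\}.
\]
The first quantity is the advantage of the MIA, and the second is the scale of
the honest spread. The \emph{weak privacy regime}
$\varepsilon/\sqrt{\ln(1/\delta)}\in\Omega(1)$ is the regime $\adv\in\Omega(1)$.
Since $\psi$ is concave on $[0,\infty)$ and vanishes at $0$, we have
$\psi(cr)\ge c\,\psi(r)$ for $0\le c\le1$.

\medskip\noindent\textbf{Stability under misbehaving participants.}
Two datasets are neighbors if they differ in at most one sample.

\begin{definition}\label{def:stability}
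The uniform stability of an algorithm under a given attack is the supremum of
$\E_{\cS}\,\ell(\theta_T;z)-\E_{\cS'}\,\ell(\theta_T;z)$ over neighbors
$\cS,\cS'$ and $z\in\cZ$. The same attack is used in both runs.
\end{definition}

\section{Tight stability under privacy and Byzantine robustness}\label{sec:main}

We state the upper bound first, then the lower bound, which is our main subject.

\paragraph{Upper bounds.}
The following is \cite[Theorem~3.1]{boudou} up to numerical constants. Its proof,
in Appendix~\ref{app:upper}, is the coupling argument
of~\cite{hardt,boudou-first}.

\begin{theorem}\label{th:upper}
Let $F$ be $(f,\kappa)$-robust, let every $\ell(\cdot;z)$ be convex and
$L$-smooth, and let $\gamma\le1/L$. Put
\[
  U=\frac1{Nm}+\sqrt\kappa+\sqrt\kappa\,\frac\sigma C\Big(1+\sqrt{d/N}\Big).
\]
Under every attack, the uniform stability of \textnormal{\texttt{Safe-D(S)GD}} is
at most $2\gamma C^2TU$. If the losses are $\mu$-strongly convex, it is at most
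$2C^2U/\mu$.
\end{theorem}

\paragraph{Lower bounds.}
Take $\Theta=\R^d$, $\cZ=\{z\in\R^d:\|z\|\le C\}$ and
$\ell(\theta;z)=\ip\theta z$. This \emph{linear loss} is convex, $C$-Lipschitz
and $L$-smooth for every $L$. The next theorem is proved in
Appendix~\ref{app:lower}.

\begin{theorem}\label{th:lower}
Let $1\le f<n/2$, $d\ge2(n-f)$, $m,T\ge1$ and $\sigma>0$. For the linear loss,
there is an attack under which \textnormal{\texttt{Safe-DGD}} with
$\mathrm{SMEA}$ has uniform stability at least
\begin{equation}\label{eq:main}
  \frac{\adv}{480}\,\gamma CT\rho\,\sqrt{\frac f{n-2f}} .
\end{equation}
In the weak privacy regime, the stability is therefore
\begin{equation}\label{eq:low}
  \Omega\bigg(\gamma C^2T\bigg(\frac1{(n-f)m}+\frac f{n-2f}
  +\sqrt{\frac f{n-2f}}\,\frac\sigma C\Big(1+\sqrt{\frac d{n-f}}\Big)\bigg)\bigg)
\end{equation}
when $f\le n/3$, and for every $1\le f<n/2$ it is
\begin{equation}\label{eq:high}
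  \Omega\bigg(\gamma C^2T\bigg(\frac1{(n-f)m}+\sqrt{\frac f{n-2f}}
  +\sqrt{\frac f{n-2f}}\,\frac\sigma C\Big(1+\sqrt{\frac d{n-f}}\Big)\bigg)\bigg).
\end{equation}
Both implied constants can be taken to be $\adv/1920$.
\end{theorem}

This contains \cite[Theorem~3.2]{boudou}, which asserts \eqref{eq:low} for
$f<n/3$ and \eqref{eq:high} for $n/3\le f<n/2$. That theorem assumes
$d/N\ge\mu_{\min}$, where $\mu_{\min}=4/(c_{\max}^2(1-r_{\max}))$ with
$c_{\max},r_{\max}\in(0,1)$. It thus requires $d>4N$. It also assumes lower
bounds on $f/N$ and $N$, and upper bounds on $d/N$ and $T$. We need none of
these four. (The appendix of~\cite{boudou} has a one-dimensional warm-up variant.
It lies outside those hypotheses, and we do not treat it.)

There are two further differences. The proof in~\cite{boudou} bounds the expected
absolute difference of the losses in two coupled runs. We bound the difference of
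expectations in Definition~\ref{def:stability}, which implies that bound for
every coupling. Also, \cite{boudou} imports the noise-free terms from the case
$\sigma=0$, whereas we obtain them at the given noise level.

\paragraph{An attack whose effect is known exactly.}
Here is the idea of the proof. Since $d\ge2N$, at least half of the dimensions
are orthogonal to all differences of honest messages. Let $u$ be a unit vector in
that subspace, and suppose the Byzantine participants send $\bar x_A+su$ for some
$A\subseteq\cH$. Complete $A$ to a set of size $N$ with Byzantine indices. Its
honest and Byzantine contributions in~\eqref{eq:split} act on orthogonal
subspaces, so its SMEA score is exactly
\[
  \max\big\{\lambda(A),\ |A|(N-|A|)s^2/N\big\}.
\]
For any other honest part $J$, the same expression with $J$ in place of $A$ is a
\emph{lower} bound on the score. The attacker therefore picks the $A$ that
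minimizes the expression, and SMEA has to agree. Replacing $u$ by $-u$ does not
change $A$. So the attacker controls the sign of a known displacement, and lets
the MIA decide that sign.

Combining the two theorems determines the worst case in the weak privacy regime,
including when $f/n$ tends to $0$ or to $1/2$. The proof is in
Appendix~\ref{app:corollary}.

\begin{corollary}\label{cor:tight}
Let $1\le f<n/2$, $d\ge2N$ and $\gamma\le1/L$. Let $\mathrm{Stab}$ be the
supremum of the uniform stability of \textnormal{\texttt{Safe-DGD}} with
$\mathrm{SMEA}$ over all attacks and all convex, $C$-Lipschitz, $L$-smooth losses
on $\R^d$. Then
\[
  \frac{\adv}{480}\ \le\ \frac{\mathrm{Stab}}{\gamma CT\rho\sqrt{f/(n-2f)}}\ \le\ 14 .
\]
\end{corollary}

This is the increasing branch of the non-monotonic curve described
in~\cite{boudou}. The decreasing branch comes from a general fact: an
$(\varepsilon,\delta)$-private algorithm has stability at most
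$\ell_\infty(e^\varepsilon-1+\delta)$ for losses with values in
$[0,\ell_\infty]$~\cite[Lemma~23]{wang}. Boundedness matters there. For the
linear loss on $\R^d$, the bound~\eqref{eq:main} has a positive limit as
$\sigma\to\infty$.

\section{Conclusion}

In high dimension, the instability of SMEA under privacy noise has a geometric
explanation. The honest messages leave many directions unoccupied, and an
attacker can move along them without changing which subset the rule prefers. This
gives a short proof of the lower bound of~\cite{boudou} and the tight rate for
all Byzantine fractions. Our argument does not determine the rate when $d<2(n-f)$,
nor the exact rate in the strong privacy regime.

\appendix

\section{Deferred proofs from Section~\ref{sec:main}}

\subsection{Supporting lemmas}\label{app:lemmas}

In this subsection $f\ge1$, so that $1\le K<N$. The first lemma only serves to
exclude ties.

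\begin{lemma}[No ties]\label{lem:ties}
Let $(x_i)$ be finitely many independent random vectors with densities on $\R^d$,
and let $\Gamma\subset\R$ be finite. Almost surely:
\begin{enumerate}
\item[(a)] the means $\bar x_J$, for $J\neq\emptyset$, are pairwise distinct;
\item[(b)] the numbers $\lambda(J)$, for $|J|\ge2$, are pairwise distinct and lie
outside $\Gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
An equality between two means is a nontrivial linear constraint, which gives (a).
For (b), it suffices to show that if $|J|\ge2$ and $i\in J$, then $\lambda(J)$
has no atoms conditionally on all vectors other than $x_i$. Put
$I=J\setminus\{i\}$ and $y=x_i-\bar x_I$. By~\eqref{eq:split},
\[
  \lambda(J)=g(y):=\max_{\|v\|=1}\Big(v^\top M_Iv+\tfrac{|I|}{|J|}\ip vy^2\Big).
\]
The function $g$ is convex, and $g(y)>g(0)$ unless $y$ is orthogonal to a fixed
top eigenvector of $M_I$. Hence $g$ is strictly increasing along almost every ray
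from the origin, and its level sets have Lebesgue measure zero.
\end{proof}

The second lemma is deterministic and is the core of the proof.

\begin{lemma}[Exact output of SMEA]\label{lem:exact}
Let $s>0$, and let $x_1,\dots,x_N$ satisfy (a) and (b) with
$\Gamma=\{j(N-j)s^2/N:0\le j\le N\}$. Among the sets $J\subseteq\cH$ with
$|J|\ge K$, let $A$ minimize
\[
  q(J)=\max\{\lambda(J),\,w_Js^2\},\qquad w_J=|J|(N-|J|)/N .
\]
\begin{enumerate}
\item[(i)] Let $u$ be a unit vector orthogonal to all $x_i-x_j$. If all Byzantine
participants send $b=\bar x_A+su$, then $\mathrm{SMEA}$ returns
$\bar x_A+\frac{N-|A|}{N}\,su$.
\item[(ii)] Either $|A|=K$ or $\lambda(A)\le fKs^2/N$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) A candidate set for SMEA consists of some $J\subseteq\cH$ with $|J|\ge K$ and
$N-|J|$ copies of $b$. By~\eqref{eq:split}, its score is
\[
  \big\|M_J+w_J(b-\bar x_J)(b-\bar x_J)^\top\big\| .
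\]
For $J=A$ this is $\|M_A+w_As^2uu^\top\|=q(A)$, because $M_Au=0$. Note that
$q(A)>0$: either $w_A>0$, or $A=\cH$ and $\lambda(A)\neq0$ by (b).

Now let $J\ne A$. Since $u$ is orthogonal to $\bar x_A-\bar x_J$, the score is at
least
\[
  \max\big\{\lambda(J),\ w_J\big(s^2+\|\bar x_A-\bar x_J\|^2\big)\big\}.
\]
If $w_Js^2\ge q(A)$, the second entry exceeds $q(A)$ by (a). Otherwise
$q(J)\ge q(A)$ forces $\lambda(J)\ge q(A)>0$. Equality is excluded by (b), since
$q(A)$ equals $\lambda(A)$ or lies in $\Gamma$. So every minimizing set consists
of $A$ and $N-|A|$ copies of $b$, and its mean is as claimed.

(ii) Suppose $|A|>K$, and take $I\subset A$ with $|I|=K$. Monotonicity and (b)
give $\lambda(I)<\lambda(A)$; if $K=1$, this uses $\lambda(I)=0\in\Gamma$. On the
other hand, $\lambda(A)\le q(A)\le q(I)=\max\{\lambda(I),fKs^2/N\}$. The claim
follows.
\end{proof}

The third lemma will ensure that $A$ leaves room for many Byzantine vectors.

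\begin{lemma}[Large honest subsets are spread out]\label{lem:spread}
Let $d\ge4$, and let $x_1,\dots,x_N$ be independent Gaussian vectors with
covariance $\sigma^2I_d$. Suppose that, apart from its first coordinate, $\E x_i$
is $Ce_2$ for even $i$ and $0$ for odd $i$. There is an event $\cE$, defined in
terms of coordinates $2,\dots,d$ only, such that $\Prob(\cE)\ge1/4$ and, on
$\cE$,
\[
  \lambda(J)>N\rho^2/25\qquad\text{whenever } J\subseteq\cH \text{ and } N-|J|<N/12 .
\]
\end{lemma}

\begin{proof}
We use the following consequence of the symmetry of fair coins. If finitely many
independent events each have probability at least $1/2$, then with probability at
least $1/2$, at least half of them occur.

Form the $\lfloor N/2\rfloor\ge N/3$ pairs $\{2k-1,2k\}$. A pair with difference
$y=x_{2k}-x_{2k-1}$ is \emph{split} if $y_2\ge C$, and \emph{long} if
$\sum_{j\ge3}y_j^2\ge\sigma^2d/8$. A pair is split with probability $1/2$. For
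$j\ge3$ we have $\Prob(y_j^2\ge\sigma^2/2)=\Prob(|Z|\ge1/2)>1/2$, and there are
$d-2\ge d/2$ such coordinates. So a pair is long with probability at least $1/2$.

Let $\cE$ be the event that at least half of the pairs are split and at least
half are long. The two conditions involve different coordinates, so
$\Prob(\cE)\ge1/4$. On $\cE$, a set $J$ that omits fewer than $N/12$ indices
contains more than $N/12$ split pairs and at least one long pair.
By~\eqref{eq:split}, $M_J$ dominates the sum of $yy^\top/2$ over the pairs
contained in $J$. The split pairs give
$\lambda(J)\ge e_2^\top M_Je_2\ge NC^2/24$, and a long pair gives
$\lambda(J)\ge\sigma^2d/16$. Finally, $N\rho^2=\max\{NC^2,\sigma^2d\}$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:upper}}\label{app:upper}

We use two standard facts. An $N\times d$ matrix $G$ with independent standard
Gaussian entries has $\E\|G\|\le\sqrt N+\sqrt d$~\cite[Theorem~7.3.1]{vershynin}.
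If $g$ is $L$-smooth and $\mu$-strongly convex, with $\mu\ge0$ and
$\gamma\le1/L$, then $\theta\mapsto\theta-\gamma\nabla g(\theta)$ is
$(1-\gamma\mu)$-Lipschitz.

In each round, the honest messages satisfy
$M_\cH\preceq\sum_{i\in\cH}x_ix_i^\top$. Separating gradients from noise gives
$\sqrt{\lambda(\cH)}\le C\sqrt N+\sigma\|G\|$. By robustness,
\[
  \E\|R_t-\bar x_\cH\|\le\sqrt\kappa\,\big(C+\sigma+\sigma\sqrt{d/N}\big).
\]
Run the algorithm on two neighbors with the same noise and the same sample
indices. The noise cancels in the difference of the honest means. At a common
parameter, the changed sample moves the honest mean by at most $2C/(Nm)$ in
expectation. Since $\Pi_\Theta$ is nonexpansive,
\[
  \E\|\theta_t-\theta_t'\|\le(1-\gamma\mu)\,\E\|\theta_{t-1}-\theta_{t-1}'\|+2\gamma CU .
\]
Sum this recursion and use that the loss is $C$-Lipschitz. \qed

\subsection{Proof of Theorem~\ref{th:lower}}\label{app:lower}

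\paragraph{The datasets.}
Even-numbered honest participants hold $m$ copies of $Ce_2$, and odd-numbered
ones hold $m$ copies of $0$. Replacing one sample of participant~$1$ by
$\pm Ce_1$ gives two neighbors $\cS^\pm$, with expectations $\E_\pm$. The
gradients do not depend on $\theta$. So under either dataset, the honest messages
$x^t=(x^t_1,\dots,x^t_N)$ are i.i.d.\ over the rounds, whatever the attack. Their
coordinates $2,\dots,d$ have the same law under both datasets and are independent
of their first coordinates.

\paragraph{A target direction.}
Given the honest messages $x$ of one round, let $P$ be the orthogonal projection
onto
\[
  \operatorname{span}(e_1,\,x_2-x_1,\,\dots,\,x_N-x_1)^\perp .
\]
Like the event $\cE$ of Lemma~\ref{lem:spread}, $P$ does not depend on the first
coordinates. Moreover,
$\sum_j\|Pe_j\|\ge\sum_j\|Pe_j\|^2=\operatorname{rank}P\ge d-N\ge d/2$. By
averaging, we can fix a deterministic coordinate vector $e$ with
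\begin{equation}\label{eq:direction}
  \E\big[\mathbf 1_\cE\|Pe\|\big]\ge1/8 .
\end{equation}
Let $u=Pe/\|Pe\|$. If $Pe=0$, normalize the first nonzero column of $P$ instead.
In both cases $u$ is orthogonal to all $x_i-x_j$, and $\ip ue=\|Pe\|$.

\paragraph{Byzantine participants' behavior.}
Set $s=N\rho/(5\sqrt{fK})$, so that $fKs^2/N=N\rho^2/25$. Let $A=A(x)$ be the
first minimizer of $q$, from Lemma~\ref{lem:exact}, in a fixed ordering of the
subsets. The MIA guess at round $t$ is
\[
  \tau_t=\operatorname{sign}\ip{x^1_1+\dots+x^t_1}{e_1}.
\]
We consider two attacks, indexed by $\eta\in\{-1,1\}$. In round $t$ of attack
$\eta$, every Byzantine participant sends
\[
  \bar x_A+\eta\,\tau_t\,s\,u ,
\]
where $\bar x_A$ and $u$ are computed from $x^t$. By Lemmas~\ref{lem:ties}
and~\ref{lem:exact}(i), almost surely
\begin{equation}\label{eq:output}
  \ip{R_t}e=\ip{\bar x_A}e+\eta\,\tau_t\,h(x^t),
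  \qquad h(x)=\frac{N-|A|}N\,s\,\|Pe\| .
\end{equation}
On $\cE$, Lemmas~\ref{lem:exact}(ii) and~\ref{lem:spread} show that $N-|A|$
either equals $f$ or is at least $N/12$. In both cases $N-|A|\ge f/12$. Together
with~\eqref{eq:direction}, this gives
\begin{equation}\label{eq:push}
  h\ge h_0:=\frac\rho{60}\sqrt{\frac fK}\;\mathbf 1_\cE\|Pe\|
  \quad\text{a.s.},\qquad
  \E h_0\ge\frac\rho{480}\sqrt{\frac fK}.
\end{equation}

\paragraph{Consequence for the lower bound.}
Let $D_\eta=\E_-\ip{\theta_T}e-\E_+\ip{\theta_T}e$ under attack $\eta$. The test
points $z=\pm Ce$ show that the stability under this attack is at least
$C|D_\eta|$. Let $p_t^\pm$ be the density of $(x^1,\dots,x^t)$ under $\cS^\pm$.
Then
\[
  \frac{p_t^+}{p_t^-}=\exp\Big(\frac{2C}{m\sigma^2}\ip{x^1_1+\dots+x^t_1}{e_1}\Big),
  \qquad\text{so}\qquad \tau_t\,(p_t^+-p_t^-)\ge0 .
\]
We have $\theta_T=\theta_0-\gamma\sum_tR_t$, and the first term
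in~\eqref{eq:output} does not depend on $\eta$. Hence
\begin{align*}
  \max_\eta|D_\eta|\ \ge\ \frac{D_1-D_{-1}}2
  &=\gamma\sum_{t=1}^T\int h(x^t)\,\tau_t\,(p_t^+-p_t^-)\\
  &\ge\gamma\sum_{t=1}^T\int h_0(x^t)\,\tau_t\,(p_t^+-p_t^-)
  \ =\ \gamma\,\E[h_0]\sum_{t=1}^T\big(\E_+\tau_t-\E_-\tau_t\big).
\end{align*}
The last equality holds because $h_0$ depends only on coordinates $2,\dots,d$,
while $\tau_t$ depends only on first coordinates. Under $\cS^\pm$, $\tau_t$ is
the sign of a $\mathcal N(\pm tC/m,\,t\sigma^2)$ variable. Thus
\[
  \E_+\tau_t-\E_-\tau_t=2\psi\Big(\frac{C\sqrt t}{m\sigma}\Big)
  \ge2\adv\sqrt{t/T}\ge2\adv\,t/T .
\]
These terms sum to at least $T\adv$. With~\eqref{eq:push}, this proves
\eqref{eq:main} for one of the two attacks.

To obtain the other two bounds, note that $1/(Nm)\le\sqrt{f/K}$, $C\le\rho$ and
$\sigma(1+\sqrt{d/N})\le2\rho$. So the sum of the three terms in~\eqref{eq:high}
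is at most $4(\rho/C)\sqrt{f/K}$, and \eqref{eq:high} follows
from~\eqref{eq:main}. If $f\le n/3$, then $f/K\le\sqrt{f/K}$, and \eqref{eq:low}
follows as well. \qed

\medskip
The algorithm of~\cite{boudou} may also return a uniformly chosen iterate among
$\theta_0,\dots,\theta_T$. Round $t$ then carries the weight $(T+1-t)/(T+1)$ in
the sums above. The weighted sum of $2t/T$ is $(T+2)/3$, so the theorem holds
for this output with its constants divided by $3$.

\subsection{Proof of Corollary~\ref{cor:tight}}\label{app:corollary}

The left inequality is~\eqref{eq:main}. For the right one, we check that SMEA is
$(f,4f/K)$-robust. This is the standard overlap argument~\cite{steinhardt}. The
resulting order is known~\cite{chen}, and the same constant is recorded
in~\cite{sharma} for the minimum-variance rule.

Let $|S|=N$ with $S\ne S^*$, and put $I=S\cap S^*$. Then $K\le|I|<N$.
Applying~\eqref{eq:split} to $I$ and $S\setminus I$ gives
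\[
  \lambda(S)\ge\frac{N|I|}{N-|I|}\|\bar x_I-\bar x_S\|^2
  \ge\frac{NK}f\|\bar x_I-\bar x_S\|^2 .
\]
The same holds for $S^*$, and $\lambda(S^*)\le\lambda(S)$. The triangle
inequality yields $\|\bar x_{S^*}-\bar x_S\|^2\le(4f/K)\lambda(S)/N$. With this
$\kappa$ we have $CU\le7\rho\sqrt{f/K}$, and Theorem~\ref{th:upper} concludes the
proof. \qed

\section{Attacks that read only earlier rounds}\label{app:past}

This appendix is not needed for Theorem~\ref{th:lower}. It shows that the bounds
of~\cite{boudou} also have a short proof when the attacker cannot read the
current round, provided $f/n$ stays away from $1/2$. The one-round rate
$f/n+\sqrt{fd}/n$ below is the one that Iverson et al.~\cite{iverson} obtain for
the empirical sensitivity of Gaussian mean estimators. Our correlation
computation is a form of the fingerprinting argument~\cite{dwork}.

\begin{proposition}
Let $1\le f<n/2$, $d\ge1$, $T\ge2$ and $\sigma>0$. For the linear loss, there is
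an attack that reads only earlier rounds and under which
\textnormal{\texttt{Safe-DGD}} with $\mathrm{SMEA}$ has uniform stability at
least
\[
  \frac{\adv}{36}\,\gamma CT\,\frac{\max\{Cf,\ \sigma\sqrt{fd}\}}n .
\]
\end{proposition}

For $d\ge N$ and weak privacy, this gives \eqref{eq:low} when $f\le n/3$. It
gives \eqref{eq:high} when $n/3\le f\le(1/2-c)n$, with a constant depending on
$c>0$.

\begin{proof}
Let $F$ be SMEA. For $y\in(\R^d)^f$, let $\varphi_\cS(y)=\E_\cS F(x,y)$ be the
expected aggregate when the Byzantine participants send $y$.

\emph{One round.} Let $G_1,\dots,G_n$ be independent
$\mathcal N(0,\sigma^2I_d)$ vectors with mean $\bar G$. Let $Y$ be the last $f$
of them, with mean $\bar Y$. By Lemma~\ref{lem:ties}, almost every input has a
unique minimizing subset. On such inputs, $F$ is symmetric and commutes with
translations. In particular $F(G)-\bar G$ is a function of the residuals
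$G_i-\bar G$, which are independent of $\bar G$. For the all-zero dataset $\cS$,
it follows that
\[
  \E\ip{\varphi_\cS(Y)-\varphi_\cS(0)}{\bar Y}=\E\ip{F(G)}{\bar Y}
  =\E\ip{F(G)}{\bar G}=\E\|\bar G\|^2=\sigma^2d/n .
\]
As $\E\|\bar Y\|\le\sigma\sqrt{d/f}$, the range of $\varphi_\cS$ has diameter at
least $\sigma\sqrt{fd}/n$.

Next, add $Ce_1$ to all the $G_i$, in $\lceil n/f\rceil<2n/f$ successive batches
of size at most $f$. In total $\E F$ moves by $Ce_1$, so some batch moves it by
more than $Cf/(2n)$. By symmetry we may place that batch among the Byzantine
indices. The other $N$ vectors are distributed as the honest messages of a
dataset with samples in $\{0,Ce_1\}$.

Taking the better of the two constructions, we obtain a dataset $\cS$ with
samples in $\{0,Ce_1\}$ and tuples $y,y'$ such that
\[
  v=\varphi_\cS(y)-\varphi_\cS(y')\quad\text{satisfies}\quad
  \|v\|\ge\max\{Cf,\sigma\sqrt{fd}\}/(2n).
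\]

\emph{Many rounds.} Obtain $\cS'$ by switching one sample of participant~$1$
between $0$ and $Ce_1$, and put $v'=\varphi_{\cS'}(y)-\varphi_{\cS'}(y')$. Let
$t_0=\lceil T/2\rceil$. Let $B$ be the event that the average of that
participant's first $t_0$ messages is closer to its mean under $\cS$ than to its
mean under $\cS'$. The probabilities $p,p'$ of $B$ under $\cS,\cS'$ satisfy
$p-p'=\psi(C\sqrt{t_0}/(2m\sigma))\ge\adv/3$.

Consider three attacks that send $y'$ up to round $t_0$. The first keeps sending
$y'$, the second switches to $y$, and the third switches to $y$ exactly when $B$
occurs. Let $V_1,V_2,V_3$ be the corresponding vectors
$\E_{\cS'}\theta_T-\E_\cS\theta_T$. Then
\[
  V_2-V_1=\gamma(T-t_0)(v-v'),\qquad V_3-V_1=\gamma(T-t_0)(pv-p'v').
\]
Hence $V_3-p'V_2-(1-p')V_1=\gamma(T-t_0)(p-p')v$. Since $T-t_0\ge T/3$, some
$V_k$ has norm at least $\gamma T\adv\|v\|/18$. The test point
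$z=-CV_k/\|V_k\|$ gives the claim.
\end{proof}

\end{document}
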